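\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\renewcommand{\subsection}[1]{\par\vspace{1ex}\noindent{\bf #1.}}
\renewcommand{\paragraph}[1]{\par\vspace{1ex}\noindent{\bf #1.}}
\def\qed{\hspace*{\fill}$\Box$\par}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\F{{\cal F}}
\def\K{{\cal K}}
\def\eps{\varepsilon}
\def\Dx{\Delta^{\otimes}}

\begin{document}

\title{\sc Invariant Imprecise Dirichlet Models\\ on Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For data with $m$ categorical attributes, two versions of the Imprecise Dirichlet Model (IDM) have been proposed whose inferences are unaffected by merging categories of an attribute: Walley's full model and Hutter's product model. We find all models with this invariance whose prior means form a closed connected $C^1$ manifold. For $m=2$ there are no others. For $m=3$ there are exactly 16, and for $m\geq4$ there is a continuum, given by explicit equations between cumulants. All of them contain the product model. We also determine when one IDM is more cautious than another for all estimators. Among the classified models, raising the prior strength has this effect only in the full IDM, and only if the increase is an integer.
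\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This work classifies the Imprecise Dirichlet Models (IDMs) that respect a product structure of the sample space. An IDM expresses uncertainty about the chances $\pi$ of a categorical process by the priors $p(\pi)\propto\prod_x\pi_x^{st_x-1}$, where the strength $s$ is fixed and the prior mean $t$ ranges over a set. Walley \cite{Wal96} lets $t$ range over the whole simplex $\Delta$, which makes inferences independent of how outcomes are grouped. When an outcome consists of $m$ attributes, Hutter \cite[Sec.~7]{Hut03} argued that only groupings of the categories of each attribute should matter. He proposed the set $\Dx$ of product tables, described it without proof as the smallest model with this weaker invariance, and weighed it against $\Delta$. We ask whether there is anything else to choose from.

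We answer this for all $m$, assuming that the admissible $t$ form a smooth connected surface without boundary in the open simplex, as they do in both models. No algebraic form and no dimension is prescribed. For two attributes, $\Dx$ and $\Delta$ are the only possibilities. In general one may leave any family of joint cumulants of $t$ free, and every other cumulant is then a fixed linear combination of products of the free ones. The main step is a rigidity theorem: although there are only finitely many groupings of any given table, invariance under them forces invariance under all mass preserving linear maps of each attribute.

Later work on the IDM for tables \cite{Ber03,ZH05,Hut09} uses $\Delta$ or $\Dx$. Invariance principles for sets of priors are studied in \cite{CMQ09,CDD15}, for sample spaces without product structure. Several of our models are known as models for contingency tables, namely the additive interaction models of Lancaster \cite{Lan69} and Streitberg \cite{Str90} and the marginal independence models \cite{DR08,BPS22}. Darroch \cite{Dar74} observed that absence of additive interaction survives the merging of categories. Our classification is a converse to this observation. The closest result we know is that of Sturmfels and Zwiernik \cite{SZ13}, who use cumulants to describe varieties of binary tables that are invariant under affine changes of the variables. There, both algebraicity and continuous symmetry are assumed. Here both are conclusions.

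Section~\ref{secIDM} sets up the problem. In Section~\ref{secCmp} we determine when one IDM has wider intervals than another, which turns invariance of inferences into a condition on sets of tables. Section~\ref{secCum} introduces the cumulant models and states the classification. It is proven in Sections~\ref{secLin} and~\ref{secEq}. In Section~\ref{secApp} we find which of the models are compatible with conditioning and with changes of $s$. Section~\ref{secIrr} treats models that are not smooth or not connected, and Section~\ref{secConc} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The IDM on Product Spaces}\label{secIDM}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Tables and robust intervals}
Fix $m\geq1$ and write $[d]:=\{1,\dots,d\}$. A sample space is a product $\Omega=[d_1]\times\dots\times[d_m]$ with all $d_k\geq1$. A {\em table} is a vector $t\in\R^\Omega=\R^{d_1}\otimes\dots\otimes\R^{d_m}$ with $t_+:=\sum_xt_x=1$. The tables with positive entries form the open simplex $\Delta_\Omega$, and $\Dx_\Omega\subseteq\Delta_\Omega$ consists of those of the form $v_1\otimes\dots\otimes v_m$. Standard basis vectors are denoted by $e_x$.

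Let $D_\alpha$ be the Dirichlet law with parameter vector $\alpha$. The prior $D_{st}$ and counts $n\in\N_0^\Omega$ give the posterior $D_{n+st}$, with expectation $E_t$. For a nonempty set $T\subseteq\Delta_\Omega$ and a continuous function $\F$ on the closed simplex, the {\em robust interval} of $\F$ under $(s,T)$ is
\[
 \Big[\inf_{t\in T}E_t[\F]\,,\ \sup_{t\in T}E_t[\F]\Big].
\]
Passing to the closure of $T$ does not change it. We therefore take $T$ to be closed, which always means closed relative to $\Delta_\Omega$.

\subsection{Groupings}
A {\em grouping} $f:\Omega\to\Omega'$ is a product of surjections $f_k:[d_k]\to[d'_k]$. Permutations of categories are included. We also write $f$ for the linear map $\R^\Omega\to\R^{\Omega'}$ that adds up the entries in each class. If $\pi$ has law $D_\alpha$, then $f\pi$ has law $D_{f\alpha}$.

A real matrix is {\em mass preserving} if each of its columns sums to one. Negative entries are allowed. Each $f_k$ is mass preserving. So is its right inverse, the {\em even splitting}, which spreads the mass of a class equally over its members.

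\subsection{Problem setup}
A {\em model} $T$ assigns a nonempty closed set $T_\Omega\subseteq\Delta_\Omega$ to every $\Omega$. It is {\em invariant} if it does not matter whether one groups before or after the inference. That is, for all $f$, $n$ and $\F$, the robust interval of $\F(f\pi)$ under $(s,T_\Omega)$ given $n$ equals that of $\F$ under $(s,T_{\Omega'})$ given $fn$.

The model is {\em regular} if every $T_\Omega$ is a connected embedded $C^1$ submanifold of $\Delta_\Omega$ without boundary. We want to find all regular invariant models.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison of IDMs}\label{secCmp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first need to know how much of $(s,T)$ can be read off from the robust intervals. Fix the data $n$. We say that $(s',T')$ {\em covers} $(s,T)$ if, for every continuous $\F$, the robust interval under $(s',T')$ contains that under $(s,T)$.

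\begin{theorem}[Comparison of IDMs]\label{thCmp}
Let $|\Omega|\geq2$, $s,s'>0$, and let $T,T'\subseteq\Delta_\Omega$ be nonempty and closed. Whatever the data, $(s',T')$ covers $(s,T)$ if and only if $q:=s'-s$ is a nonnegative integer and
\[
 st+\nu\in s'T'\quad\mbox{for all $t\in T$ and all $\nu\in\N_0^\Omega$ with $\nu_+=q$}.
\]
\end{theorem}

Sufficiency is the usual P\'olya urn identity. Necessity rests on the classical fact that a Bernoulli law has only integer convolution powers \cite{Jor97}.

\paragraph{Proof}
Let $t\in T$ and $\alpha:=n+st$. If $q\in\N_0$, multiply the density of $D_\alpha$ by $1=(\sum_x\pi_x)^q$ and expand. This writes $D_\alpha$ as a mixture of the $D_{\alpha+\nu}$ with $\nu_+=q$, so the condition is sufficient.

Conversely, assume covering. Let $C$ be the closure of $n+s'T'$ in $\R^\Omega$. If $\beta\in C$ has zero entries, $D_\beta$ denotes the Dirichlet law on the corresponding face. The moments of $D_\beta$ are continuous in $\beta$, so the mixtures of the $D_\beta$, $\beta\in C$, form a weakly compact convex set. By assumption no continuous $\F$ separates $D_\alpha$ from this set. Hence $D_\alpha=\int_C D_\beta\,\mu(d\beta)$ for some probability measure $\mu$. Since $D_\alpha$ gives no mass to the boundary, $\mu$ is carried by positive $\beta$.

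Let $B(\beta):=\prod_x\Gamma(\beta_x)/\Gamma(\beta_+)$ and $\tilde\mu(d\beta):=\frac{B(\alpha)}{B(\beta)}\mu(d\beta)$. This measure is finite, because $\beta_+$ is fixed and $1/\Gamma$ is bounded on $(0,\infty)$. Comparing the continuous densities at $\pi_x\propto e^{\theta_x}$ gives
\[
 \Big(\sum_xe^{\theta_x}\Big)^q=\int_C e^{\theta\cdot(\beta-\alpha)}\,\tilde\mu(d\beta)
 \quad\mbox{for all }\theta\in\R^\Omega.
\]
The right side is entire in $\theta$. So $(e^z+|\Omega|-1)^q$ extends to an entire function $G(z)$, with $G'/G=qe^z/(e^z+|\Omega|-1)$. The residue at a zero of the denominator is $q$. It is also the order of vanishing of $G$ there, so $q\in\N_0$. By the multinomial theorem and uniqueness of Laplace transforms, $\tilde\mu$ has an atom at every $\alpha+\nu$. These points therefore lie in $C$. As $st+\nu$ is positive and $T'$ is closed, $st+\nu\in s'T'$. \qed

\subsection{Invariance as a condition on sets}
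For $s'=s$, covering just means $T\subseteq T'$. The robust interval of $\F(f\pi)$ under $T_\Omega$ is that of $\F$ under $fT_\Omega$. Hence, for any $s$, a model is invariant if and only if
\begin{equation}\label{inv}
 fT_\Omega\mbox{ is a dense subset of }T_{\Omega'}\quad\mbox{for every grouping }f:\Omega\to\Omega'.
\end{equation}

\paragraph{Example}
A larger $s$ is usually read as more caution, and for the common estimators the intervals are indeed nested \cite{Wal96,BMRZ14}. Theorem~\ref{thCmp} shows that this fails in general, even for the full IDM with $s\in[1,2]$. Take two outcomes, no data, and $\F=\pi_1\pi_2(1-\frac92\pi_1\pi_2)$. With $a:=s^2t_1t_2\leq s^2/4$,
\[
 E_t[\F]=\frac{a\,[(s+2)(s+3)-\frac92(s+1+a)]}{s(s+1)(s+2)(s+3)}.
\]
The upper expectation is $\frac5{256}=0.0195...$ for $s=1$, at $a=\frac14$. It drops to $\frac2{105}=0.0190...$ for $s=\frac32$, at $a=\frac12$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
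\section{Cumulant Models}\label{secCum}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Cumulant coordinates}
For nonempty $S\subseteq[m]$ let $t_S$ be the marginal of the table $t$ on the attributes in $S$. Following \cite{Str90}, define the {\em cumulants} $\kappa_S$ recursively by
\begin{equation}\label{cum}
 t_S=\sum_{P}\ \bigotimes_{B\in P}\kappa_B,
\end{equation}
where $P$ runs over all partitions of $S$ and tensor factors are put in their natural order. Thus $\kappa_k=t_k$ is the margin of attribute $k$, and $\kappa_{kl}=t_{kl}-t_k\otimes t_l$.

Let $Z_d:=\{a\in\R^d:a_+=0\}$ and $Z_S:=\bigotimes_{k\in S}Z_{d_k}$. We have $\kappa_S\in Z_S$ for $|S|\geq2$. To see this, sum (\ref{cum}) over the categories of an attribute $k\in S$. The left side gives $t_{S\setminus k}$, and so do the partitions with block $\{k\}$. By induction all other terms except $\kappa_S$ sum to zero, so $\kappa_S$ does too.

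Conversely, choose any margins of sum one and any $\kappa_S\in Z_S$ for $|S|\geq2$. Then (\ref{cum}) with $S=[m]$ defines a table, and the same summation shows that it has these cumulants. So the cumulants are global coordinates on tables, and the coordinate change is polynomial in both directions. Mass preserving matrices $A_k$ commute with taking marginals, so
\begin{equation}\label{equi}
 \kappa_S\big((A_1\otimes\dots\otimes A_m)t\big)=\Big(\bigotimes_{k\in S}A_k\Big)\kappa_S(t).
\end{equation}

\subsection{The models}
Let $\K$ be any family of subsets of $[m]$ of size at least two. We call its members {\em free}, and the other subsets of size at least two {\em bound}. For a bound set $R$ let $\Pi_\K(R)$ be the set of partitions of $R$ into free sets. Choose a real number $c_P$ for each such partition. The {\em cumulant model} $T(\K,c)$ consists, for each $\Omega$, of the $t\in\Delta_\Omega$ with
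\begin{equation}\label{model}
 \kappa_R=\sum_{P\in\Pi_\K(R)}c_P\bigotimes_{S\in P}\kappa_S\qquad\mbox{for every bound $R$}.
\end{equation}
An empty sum is zero. Neither $\K$ nor $c$ depends on $\Omega$.

\begin{theorem}[Classification of invariant IDMs]\label{thMain}
A model is regular and invariant if and only if it is a cumulant model $T(\K,c)$. The pair $(\K,c)$ is unique. In particular:
\begin{itemize}
\item[(i)] For $m=1$ the only regular invariant model is $\Delta$. For $m=2$ the only ones are $\Dx$ and $\Delta$.
\item[(ii)] For $m=3$ there are exactly 16, and for $m\geq4$ there is a continuum.
\item[(iii)] For every $m$, each of them contains $\Dx$.
\end{itemize}
\end{theorem}

The counts hold because a partition in $\Pi_\K(R)$ has at least two blocks of size at least two, so coefficients occur only for $m\geq4$. Part (iii) holds because product tables have $\kappa_S=0$ for all $|S|\geq2$.

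\paragraph{Proof of sufficiency}
Equations (\ref{model}) describe the graph of a polynomial map, so $T(\K,c)_\Omega$ is a closed submanifold of $\Delta_\Omega$. By (\ref{equi}), mass preserving matrices preserve (\ref{model}). Applying this to groupings and even splittings gives (\ref{inv}), even with equality. Let $b_k\in\R^{d_k}$ be the uniform distribution. As $\lambda$ goes from 1 to 0, the maps $a\mapsto\lambda a+(1-\lambda)a_+b_k$, applied to all attributes, move any member of the model within the model to the uniform table. This proves connectedness. \qed

\paragraph{Examples}
Let $m=3$. Then $\K=\emptyset$ gives $\Dx$, and $\K=\{123\}$ gives the pairwise independent tables. The family $\{13,23,123\}$ gives the Bayesian net $1\to3\leftarrow2$. The family $\{12,13,23\}$ gives Lancaster's model of no three-factor interaction,
\[
 t=t_{12}\otimes t_3+t_{13}\otimes t_2+t_{23}\otimes t_1-2\,t_1\otimes t_2\otimes t_3.
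\]
For $m=4$, if only $1234$ is bound, we get the three-parameter family
\[
 \kappa_{1234}=c_1\,\kappa_{12}\otimes\kappa_{34}+c_2\,\kappa_{13}\otimes\kappa_{24}+c_3\,\kappa_{14}\otimes\kappa_{23}.
\]
Streitberg's notion of no four-factor interaction is $c=(0,0,0)$, and Lancaster's is $c=(-1,-1,-1)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{From Groupings to Linear Maps}\label{secLin}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The idea}
Condition (\ref{inv}) says that a category can, approximately, be split in {\em some} way. It gives no control over the pieces. However, if there are many pieces, most are small, and moving a small piece to another category is a small motion within the model. This ties the pieces to the tangent space. A dimension count shows that the directions in which mass can be moved form a space of constant dimension. Connectedness then shows that this space contains the large pieces as well.

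\begin{theorem}[Linear invariance]\label{thLin}
Let $T$ be regular and invariant, and let $t\in T_\Omega$. Apply a mass preserving $d'\times d_k$ matrix $A$ to attribute $k$ of $t$. If the resulting table $At$ is positive, it belongs to the model.
\end{theorem}

\paragraph{Proof}
Take $k=1$ and fix $d_2,\dots,d_m$. Put $V:=\R^{d_2}\otimes\dots\otimes\R^{d_m}$, or $V:=\R$ if $m=1$. Let $M_d\subset\R^d\otimes V$ be the set $T_\Omega$ for $d_1=d$. In this proof $y_p\in V$ denotes row $p$ of $y$, and norms are Euclidean.

Let $\tau(t)$ be the tangent space of $M_d$ at $t$. Since $M_d$ is an embedded $C^1$ manifold, $\tau$ is continuous. Moreover, any limit of directions of secants whose two endpoints tend to $t$ lies in $\tau(t)$. For $d\geq2$ define the linear space
\[
 U(t):=\{\xi\in V:\ Z_d\otimes\xi\subseteq\tau(t)\}.
\]
It consists of the $\xi$ with $(e_j-e_d)\otimes\xi\in\tau(t)$ for all $j$. A grouping $f$ of rows maps $\tau(y)$ into $\tau(fy)$, so
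\begin{equation}\label{mono}
 U(y)\subseteq U(fy).
\end{equation}
Let $\delta$ be the least dimension of $U(t)$ over all $d\geq2$ and $t\in M_d$. If $t'\to t$, every limit of vectors in $U(t')$ lies in $U(t)$. Hence near a point with $\dim U=\delta$, the space $U$ has dimension $\delta$ and varies continuously.

For $N>d$ we use the grouping $f:[N]\to[d]$ with $f(p)=\min\{p,d\}$. For $p\geq d$ and $j\leq d$, let $f^{pj}$ send $p$ to $j$ and agree with $f$ elsewhere. It is also surjective, and
\begin{equation}\label{move}
 f^{pj}z=fz+(e_j-e_d)\otimes z_p\qquad\mbox{for all }z\in\R^N\otimes V.
\end{equation}

\medskip\noindent{\em Step 1: There is an $N_0\geq2$ such that $\dim U=\delta$ on all of $M_N$ for $N\geq N_0$.}
Fix $d$ and $t\in M_d$ with $\dim U(t)=\delta$. We claim that there is an $\eta>0$ such that for all $N>d$, $y\in M_N$, $z\in\tau(y)$ and $p\geq d$,
\begin{equation}\label{claim1}
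 |fy-t|<\eta,\quad|y_p|<\eta,\quad fz=0\qquad\Longrightarrow\qquad z_p\in U(y).
\end{equation}
Otherwise take a sequence of counterexamples with $\eta\to0$. By (\ref{mono}) and minimality of $\delta$, eventually $U(y)=U(fy)$, and this space tends to $U(t)$. Let $\xi$ be the normalized component of $z_p$ orthogonal to $U(y)$. The space $\tau(f^{pj}y)$ contains $f^{pj}z=(e_j-e_d)\otimes z_p$, and by (\ref{mono}) it contains $Z_d\otimes U(y)$. So it contains $(e_j-e_d)\otimes\xi$. By (\ref{move}), $f^{pj}y\to t$ for every $j$. A limit point of the unit vectors $\xi$ therefore lies in $U(t)$. It is also orthogonal to $U(t)$, a contradiction.

By (\ref{inv}), every $M_N$ contains a $y$ with $|fy-t|<\eta$. At most $1/\eta$ of its rows have norm $\geq\eta$. So by (\ref{claim1}), outside a fixed set of at most $d+1/\eta$ rows, each $z\in\tau(y)\cap\ker f$ has all its rows in $U(y)$. Since $\dim U(y)=\delta$ for small $\eta$, and $f$ has rank $d\dim V$, we get
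\[
 \dim M_N=\dim\tau(y)\leq\delta N+(2d+1/\eta)\dim V.
\]
On the other hand, $\dim M_N\geq(N-1)\dim U(y')$ for {\em every} $y'\in M_N$. For large $N$ this forces $\dim U(y')=\delta$.

Consequently $U$ is continuous on $M_N$ for $N\geq N_0$, and (\ref{mono}) is an equality whenever $fy$ has at least $N_0$ rows.

\medskip\noindent{\em Step 2: If $d>N_0$ and $t\in M_d$, every positive table in $t+Z_d\otimes U(t)$ lies in $M_d$.}
Let $\xi\in U(t)$ and $i\neq j$, and let $Q(t')$ be the orthogonal projection onto $U(t')$. The vector field $t'\mapsto(e_j-e_i)\otimes Q(t')\xi$ is continuous and tangent to $M_d$. By Peano's theorem, applied in a chart, it has a local integral curve through $t$. Merging rows $i$ and $j$ gives the same table in $M_{d-1}$ at all points of this curve. By Step 1, $U$ is therefore constant along the curve. So the curve is a straight segment with direction $(e_j-e_i)\otimes\xi$.

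Consider the interval of all $\theta$ for which $t+\theta(e_j-e_i)\otimes\xi$ is positive. Wherever this table lies in $M_d$, it has the space $U(t)$, by the same merging. The argument just given shows that the set of these $\theta$ is open. It is also closed, so it is the whole interval. Finally, the positive tables in $t+Z_d\otimes U(t)$ form a relatively open convex set. Each of them can be reached from $t$ by finitely many such segments within this set.

\medskip\noindent{\em Step 3: If $N\geq N_0+2$, all rows of every $y\in M_N$ lie in $U(y)$.}
Write $y_p^\perp$ for the component of $y_p$ orthogonal to $U(y)$. Fix $d>N_0$. We claim that for every $t\in M_d$ there is an $\eta>0$ such that for all $N>d$, $y\in M_N$ and $p\geq d$,
\begin{equation}\label{claim2}
 |fy-t|<\eta,\quad|y_p^\perp|<\eta\qquad\Longrightarrow\qquad y_p^\perp=0.
\end{equation}
For small $\eta$ the table $fy+(e_j-e_d)\otimes y_p^\perp$ is positive. By (\ref{move}) it differs from $f^{pj}y\in M_d$ by an element of $Z_d\otimes U(y)$, and $U(y)=U(f^{pj}y)$. So it lies in $M_d$ by Step 2. Suppose there were counterexamples with $\eta\to0$. For each $j<d$ we would get secants $(e_j-e_d)\otimes y_p^\perp$ of $M_d$ whose endpoints tend to $t$. A limit point of $y_p^\perp/|y_p^\perp|$ would lie in $U(t)$. It would also be orthogonal to $U(t)$, because $U(y)=U(fy)\to U(t)$. This proves (\ref{claim2}).

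The set $Y:=\{y\in M_{d+1}:y_{d+1}^\perp=0\}$ is closed by continuity of $U$. It is open by (\ref{claim2}), applied with $t=fy$ for $y\in Y$. To see that it is nonempty, fix $t$ and its $\eta$, take $N>d+1/\eta$, and choose $y\in M_N$ with $|fy-t|<\eta$. Some row $p\geq d$ has norm less than $\eta$, so $y_p^\perp=0$. Any grouping $[N]\to[d+1]$ whose last class is $\{p\}$ maps $y$ into $Y$.

Since $M_{d+1}$ is connected, $Y=M_{d+1}$. Permuting rows gives the assertion.

\medskip\noindent{\em Step 4: Conclusion.}
Let $d$ now be arbitrary, let $t\in M_d$, and let $At$ be positive. Choose $N>\max\{d,d',N_0+1\}$. By (\ref{inv}) and closedness we may assume $t=fy$ with $y\in M_N$. Let $h:[N]\to[d']$ be a surjection and $H$ its even splitting. The $N\times N$ matrix $HAf$ is mass preserving, so the columns of $HAf-{\rm id}$ lie in $Z_N$. By Step 3, $HAfy\in y+Z_N\otimes U(y)$. This table is positive, so it lies in $M_N$ by Step 2. Hence $At=hHAfy\in M_{d'}$. \qed

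%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{From Linear Maps to Cumulant Equations}\label{secEq}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now prove necessity and uniqueness in Theorem~\ref{thMain}. Let $T$ be regular and invariant. Theorem~\ref{thLin}, applied successively to the maps $a\mapsto a_+v_k$, shows that $\Dx_\Omega\subseteq T_\Omega$. We first describe $T_\Omega$ near the uniform table.

\subsection{The free sets}
Use cumulant coordinates with the margins centered at $b_k$, so that the uniform table is the origin of $\bigoplus_{S\neq\emptyset}Z_S$. Let $L=(L_1,\dots,L_m)$ be arbitrary linear maps $L_k:Z_{d_k}\to Z_{d'_k}$. Extend $L_k$ to a mass preserving matrix by sending $b_k$ to $b'_k$. By (\ref{equi}), $L$ acts linearly in our coordinates, by $L_S:=\bigotimes_{k\in S}L_k$ on $Z_S$. Tables near the origin stay positive when the $L_k$ are applied one at a time. By Theorem~\ref{thLin}, $L$ maps a neighborhood of the origin in $T_\Omega$ into $T_{\Omega'}$. It therefore maps the tangent space $\tau_\Omega$ at the origin into $\tau_{\Omega'}$.

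Let $z=\sum_Sz_S\in\tau_\Omega$. Taking $L_k=\lambda_k\,{\rm id}$ gives $\sum_S(\prod_{k\in S}\lambda_k)z_S\in\tau_\Omega$ for all $\lambda\in\R^m$, so each $z_S$ lies in $\tau_\Omega$. If $z_S\neq0$, then for any $\Omega'$ its images under all $L$ span the space $Z_S$ belonging to $\Omega'$. Also, $\tau_\Omega$ contains the margin directions, because $\Dx_\Omega\subseteq T_\Omega$. Hence there is one family $\K$ of sets of size at least two with
\[
 \tau_\Omega=\bigoplus_{k=1}^mZ_{d_k}\ \oplus\ \bigoplus_{S\in\K}Z_S\qquad\mbox{for all }\Omega.
\]

Near the origin, $T_\Omega$ is thus a graph over the margins and the free cumulants $\kappa=(\kappa_S)_{S\in\K}$. For bound $R$, write $\kappa_R=\phi^\Omega_R(\kappa)$ on the part of this graph with uniform margins. For each $L$ and all sufficiently small $\kappa$,
\begin{equation}\label{nat}
 \phi_R^{\Omega'}(L\kappa)=L_R\,\phi_R^\Omega(\kappa).
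\end{equation}
If all $L_k=\lambda\,{\rm id}$ with $0<\lambda\leq1$, then $L$ preserves positivity and shrinks all coordinates. In this case (\ref{nat}) holds on a ball that does not depend on $\lambda$. So for any $\kappa$, the value $\lambda^{-|R|}\phi^\Omega_R((\lambda^{|S|}\kappa_S)_{S\in\K})$ is the same for all small $\lambda$. We use it to extend $\phi_R^\Omega$ to all $\kappa$. Then (\ref{nat}) holds without restriction.

\subsection{The coefficients}
Equivariant maps between tensor spaces are a classical subject \cite{KMS93}. We give a direct argument which needs no smoothness.

Fix $J\geq1$. Choose $\Omega$ such that $Z_{d_k}$ has a basis $e^k_{S,j}$ indexed by the pairs with $k\in S\in\K$ and $j\in[J]$. Put
\[
 \kappa^*_S:=\sum_{j=1}^J\ \bigotimes_{k\in S}e^k_{S,j}\qquad\mbox{and expand}\qquad
 \phi_R^\Omega(\kappa^*)=\sum_g c(g)\bigotimes_{k\in R}e^k_{g(k)}.
\]
Here $g$ assigns to each $k\in R$ a pair $(S,j)$ with $k\in S$.

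For distinct $k,l\in S$, doubling $e^k_{S,j}$ and halving $e^l_{S,j}$ fixes $\kappa^*$. By (\ref{nat}) it fixes $\phi^\Omega_R(\kappa^*)$. So if $c(g)\neq0$ and $g(k)=(S,j)$, then every $l\in S$ lies in $R$ and has $g(l)=(S,j)$. Such a $g$ is a partition $P\in\Pi_\K(R)$ together with one index $j$ for each block. Permuting the indices $j$, separately for each $S$, also fixes $\kappa^*$. Hence $c(g)$ depends only on $P$. Calling it $c_P$, we have
\begin{equation}\label{phi}
 \phi_R(\kappa)=\sum_{P\in\Pi_\K(R)}c_P\bigotimes_{S\in P}\kappa_S
\end{equation}
at $\kappa=\kappa^*$. Applying the maps that delete all basis vectors with $j>1$ shows that $c_P$ does not depend on $J$.

Every tensor is a sum of product tensors. So every $\kappa$, on any sample space, equals $L\kappa^*$ for some $J$ and $L$. By (\ref{nat}), equation (\ref{phi}) holds everywhere. The construction also shows that $T$ determines $\K$ and $c$.

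\subsection{From local to global}
Let $t\in T_\Omega$ be arbitrary, with margins $t_k$. For small $\lambda>0$ the mass preserving maps $a\mapsto\lambda(a-a_+t_k)+a_+b_k$ have positive matrices. They send $t$ to a member of $T_\Omega$ with uniform margins and higher cumulants $\lambda^{|S|}\kappa_S(t)$. This table is near the origin, so it satisfies (\ref{model}). Dividing by $\lambda^{|R|}$ shows that $t$ satisfies (\ref{model}).

Thus $T_\Omega\subseteq T(\K,c)_\Omega$. The two manifolds have the same dimension, so the first is open in the second. It is also closed, and the second is connected. Hence they are equal. This completes the proof of Theorem~\ref{thMain}. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conditioning and Prior Strength}\label{secApp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

All regular invariant models lie between $\Dx$ and $\Delta$. So the approximate robust intervals that are shown in \cite[Sec.~7]{Hut03} to be valid for these two are valid for all of them. We now consider two requirements that tell the models apart.

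\subsection{Conditioning}
Call a model {\em closed under conditioning} if deleting some, but not all, categories of an attribute and renormalizing always leads to a member of the model. This is an analogue, for prior means on product spaces, of the specificity principle studied in \cite{CDD15}.

\begin{theorem}[Invariant IDMs closed under conditioning]\label{thCond}
A regular invariant model is closed under conditioning if and only if there is a partition $\cal B$ of $[m]$ such that $T_\Omega=\{t\in\Delta_\Omega:t=\bigotimes_{B\in\cal B}t_B\}$ for all $\Omega$.
\end{theorem}

\paragraph{Proof}
Sufficiency is clear. For necessity let $T=T(\K,c)$. We use test tables in which the attributes involved are signs $x_k=\pm1$ and all others have one category. The cumulants can then be identified with the ordinary joint cumulants of the signs. Write $x_S:=\prod_{k\in S}x_k$, give tables up to normalization, and let $\eps>0$ be small. Note that by (\ref{model}), a bound cumulant can be nonzero only if two disjoint free sets have nonzero cumulants.

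(a) Let $S\in\K$, $|S|\geq3$ and $k\in S$. The table $1+\eps x_S$ lies in $T$. Conditioning on $x_k=1$ gives $1+\eps x_{S\setminus k}$, whose only nonzero cumulant is $\kappa_{S\setminus k}$. So $S\setminus k\in\K$.

(b) Let $S\in\K$, $k\in S$, $l\notin S$ and $\{k,l\}\in\K$. Give attribute $k$ four categories $(x_k,x'_k)$. The table $1+\eps x_S+\eps x'_kx_l$ lies in $T$, since its only nonzero higher cumulants belong to the intersecting free sets $S$ and $\{k,l\}$. Conditioning on $x'_k=1$ gives $1+\eps x_S+\eps x_l$. Its nonzero higher cumulants are $\kappa_S=\eps$ and $\kappa_{S\cup l}=-\eps^2$. So $S\cup l\in\K$.

Let $\cal B$ consist of the connected components of the graph of free pairs. By (a) and (b), a set of size at least two is free exactly if it lies within one component.

(c) Suppose some $c_P\neq0$, and take $P\in\Pi_\K(R)$ with this property and $|R|$ minimal. Then $\prod_{S\in P}(1+\eps x_S)+c_P\eps^{|P|}x_R$ lies in $T$. Condition on $x_k=1$ for some $k\in R$. The first summand remains a product of at least two independent blocks, so the new table has $\kappa_{R\setminus k}=c_P\eps^{|P|}\neq0$. But $R\setminus k$ meets the same components as $R$, so it is bound. By minimality its cumulant must vanish, a contradiction.

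So all bound cumulants are zero, which by (\ref{cum}) means $t=\bigotimes_{B\in\cal B}t_B$. \qed

\subsection{Prior strength}
One would like to be able to make an IDM more cautious by increasing $s$. Every reduced model in our classification loses this property.

\begin{theorem}[Monotonicity in $s$]\label{thMon}
Let $T$ be regular and invariant, $|\Omega|\geq2$ and $s'\neq s$. Then $(s',T_\Omega)$ covers $(s,T_\Omega)$ if and only if $T_\Omega=\Delta_\Omega$ and $s'-s$ is a positive integer.
\end{theorem}

\paragraph{Proof}
Sufficiency, and the necessity of $q=s'-s\in\N$, follow from Theorem~\ref{thCmp}. With $\nu=qe_x$, that theorem also shows that $t\mapsto e_x+\frac s{s'}(t-e_x)$ maps $T_\Omega$ into itself. Iterating gives infinitely many points of $T_\Omega$ on the line through $t$ and $e_x$. The equations (\ref{model}) are polynomial in $t$, so they hold on the whole line. Hence $e_x-t$ is tangent to $T_\Omega$ at $t$, for every $x$. So $T_\Omega$ has full dimension, and is open and closed in $\Delta_\Omega$. \qed

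\paragraph{Examples}
Take $2\times2$ tables and no data. The moments of $D_{st}$ span all polynomials in $t$, so there is a polynomial $\F$ with $E_t[\F]=(\det t)^2$ for $s=2$. Its robust interval under $(2,\Dx)$ is the single point 0. For $s=1$ and $t\in\Dx$, the identity $D_t=\sum_xt_xD_{t+e_x}$ gives $E_t[\F]=\sum_xt_x\det(\frac{t+e_x}2)^2$, which is $\frac1{16}$ times the product of the diagonal entries of $t$. So the interval under $(1,\Dx)$ is $[0,\frac1{256}]$.

For $m=3$, an equal mixture of two product tables has $\kappa_{123}=0$, while its pair cumulants are in general nonzero. By Theorems~\ref{thCmp} and~\ref{thMain}, exactly two regular invariant models of strength 2 cover $(1,\Dx)$ on all sample spaces: Lancaster's model and the full IDM.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Models that are not Regular}\label{secIrr}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

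\subsection{Boundaries and components}
Let $m=2$. If boundaries are allowed, there are many more invariant models. One is the set of tables with all odds ratios at most $\theta$, for a fixed $\theta>1$. Another is the set of product tables with an entry $\geq0.9$. The latter is strictly smaller than $\Dx$, so the minimality of $\Dx$ does need an assumption beyond invariance.

Connectedness cannot be dropped either. Add to $\Dx$ all tables $0.9\,e_x+0.1\,t$ with $x\in\Omega$ and $t\in\Dx$. This model satisfies (\ref{inv}). For $d_1,d_2\geq2$ it consists of $|\Omega|+1$ disjoint closed manifolds of equal dimension, and otherwise it is $\Delta_\Omega$.

\subsection{Singularities}
Models with hidden variables typically have singular points. For two attributes we can also classify the singular models that are defined by equations. Call $T$ {\em algebraic} if, for each $\Omega$, the real polynomials vanishing on $T_\Omega$ form a prime ideal whose zero set $X_\Omega$ satisfies $X_\Omega\cap\Delta_\Omega=T_\Omega$.

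\begin{theorem}[Algebraic invariant IDMs for two attributes]\label{thAlg}
For $m=2$, a model is algebraic and invariant if and only if there is an $r\in\{1,2,\dots,\infty\}$ with $T_\Omega=\{t\in\Delta_\Omega:{\rm rank}\,t\leq r\}$ for all $\Omega$.
\end{theorem}

The proof replaces Theorem~\ref{thLin} by a finite difference argument in the spirit of \cite{Alo99}.

\paragraph{Proof}
In bases adapted to $\R^{d_k}=\R t_k\oplus Z_{d_k}$, a table $t=t_1\otimes t_2+\kappa_{12}$ is block diagonal, so ${\rm rank}\,t=1+{\rm rank}\,\kappa_{12}$. This has two consequences. First, every table of rank at most ${\rm rank}\,t$, of any size, is the image of $t$ under two mass preserving matrices. Second, the tables of rank $\leq r$ are the image of an affine space under a polynomial map, and a nonempty open set of parameters gives positive tables. So the rank models are algebraic. They satisfy (\ref{inv}) because groupings and even splittings do not increase the rank.

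Conversely, let $T$ be algebraic and invariant. It suffices to show that mass preserving matrices map $X_\Omega$ into $X_{\Omega'}$, since we can then take $r$ to be the supremum of the ranks occurring in the $X_\Omega$. By symmetry we treat rows, with $M_d$ as in Section~\ref{secLin}. Let $\psi$ be a polynomial of degree $D$ that vanishes on $M_{d'}$, and let $N\geq d'+Dd_2$.

Let $\rho$ be the largest rank in $M_N$. By permutation invariance, for each set of $\rho$ rows the Gram determinant is not identically zero on $M_N$. By primality, neither is the product $G$ of these determinants. Let $y\in M_N$ with $G(y)\neq0$. Then any $\rho$ rows of $y$ form a basis of its row space $W$. Let $f(p)=\min\{p,d'\}$, and choose $D$ disjoint bases of $W$ among the rows $p>d'$.

Suppose that the restriction of $\psi$ to $fy+Z_{d'}\otimes W$ is nonzero, of degree $q\leq D$. Take its $q$-fold finite difference at $fy$ with steps $(e_{j_i}-e_{d'})\otimes y_{p_i}$, $i\in[q]$, where $p_i$ belongs to the $i$-th basis. All tables involved are groupings of $y$, so the difference is zero. It also equals $q!$ times the symmetric multilinear form of the leading term, evaluated at the steps. For each $i$ the possible steps span $Z_{d'}\otimes W$. So the leading term is zero, a contradiction.

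Thus $\psi(Ay)=0$ for every mass preserving $d'\times N$ matrix $A$. So $G(y)\psi(Ay)$ vanishes on $M_N$, and by primality so does $\psi(Ay)$. Now let $A$ be a mass preserving $d'\times d$ matrix, take $N\geq d$, and compose $A$ with a grouping $[N]\to[d]$. By (\ref{inv}), $\psi(At)$ vanishes on $M_d$, and hence on the corresponding $X_\Omega$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{secConc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have found all regular IDMs whose inferences are invariant under grouping the categories of each attribute. For two-way tables the choice between the product model and the full model, as posed in \cite{Hut03}, is exhaustive. Admitting irreducible algebraic sets adds exactly the tables of bounded rank. With more attributes the regular models are the cumulant models, of which the product model is the smallest. Requiring closure under conditioning leaves one model for each partition of the attributes. The gain in precision from a reduced model has a price, since $s$ then no longer orders the robust intervals of all estimators.

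Sections~\ref{secCum} to~\ref{secEq} use the Dirichlet family only through condition (\ref{inv}). They therefore also classify the regular statistical models for contingency tables that are consistent with merging categories. The singular algebraic models for $m\geq3$, which include those defined by bounds on tensor rank, remain to be described.

\end{document}
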